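# The complexity of choosing the interior point in the extended supporting hyperplane algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The extended supporting hyperplane (ESH) algorithm for convex mixed-integer nonlinear programming (MINLP) generates its linearizations by line searches from an interior point. In this paper it is shown that choosing this point well can be harder than solving the problem. Integer problems with linear constraints and the single nonlinear constraint $x_1^4+\dots+x_n^4\le n/2$ are considered. It is proven $\Sigma_2^p$-hard to distinguish instances where some fixed interior point gives termination within three iterations from instances where every fixed interior point requires $e^{\Omega(n)}$ line searches. Unless the polynomial hierarchy collapses, no polynomial-time rule can always find a good point when one exists, even if it may solve such MINLP problems for free. For rules that access the linear constraints only through solver calls, an unconditional exponential lower bound is given. With a sufficiently large fixed even exponent in place of four, a hardness result also holds for $n^{1-\eta}$ interior points, for any $\eta>0$. For variables of polynomial range, a randomized procedure with an NP oracle shows that this cannot be extended to $n$ points.

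**Keywords** Convex MINLP · Extended supporting hyperplane (ESH) algorithm · Interior point · Lower bounds · Polynomial hierarchy

## 1 Introduction

Many algorithms for convex mixed-integer nonlinear programming (MINLP) solve a sequence of mixed-integer linear programming (MILP) relaxations. They differ mainly in where the constraints are linearized. Kelley's method [9] and the extended cutting plane (ECP) algorithm [21] use the solution of the relaxation, while outer approximation (OA) [4] uses the solution of a nonlinear subproblem. The extended supporting hyperplane (ESH) algorithm of Kronqvist, Lundell and Westerlund [10] builds on Veinott's method [20] and uses the boundary point between the solution of the relaxation and an interior point. It is the basis of the SHOT solver [12].

The ESH algorithm converges for every interior point, and the effect of this point on performance is the first question left open in [10, Sect. 5]. The implementation described there minimizes the largest constraint function, with the aim of obtaining a central point. The authors expect a point near an optimal solution to be favorable, and propose approximating one by solving the integer relaxation. This suggests that the obstacle to a good choice is that the optimal solution is unknown.

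Earlier results do not settle the question. Serrano, Schwarz and Gleixner [14] showed that ESH is Kelley's method applied to the gauge function centered at the interior point. Hijazi, Bonami and Ouorou [8] gave a problem requiring $2^n$ linearizations wherever they are generated, so that no choice can help. The information bounds of [1] rely on hiding the nonlinear functions from the algorithm. For OA, it is known that starting at or near an optimal solution need not save iterations [5, 17].

In this paper the nonlinear constraint is explicit and few linearizations suffice. The minimax point, the relaxed solution and the optimal solution all lie at the origin of the $n$ nonlinear variables. The main results concern the constraint $\sum_jx_j^4\le n/2$, an $n$-dimensional version of the one in [10, Example 2]. Instances are constructed where the origin requires $e^{\Omega(n)}$ line searches, while a suitable point near the boundary gives termination within three iterations. Finding a point that avoids the exponential bound takes exponentially many solver calls if the linear constraints are accessed only through such calls (Theorem 1). If they can be read, the task is hard for $\Sigma_2^p$, the second level of the polynomial hierarchy (Theorem 2). In contrast, the decision versions of these MINLP problems belong to NP.

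The difficulty is caused by the interior point alone, since two known supporting hyperplanes solve all these instances. It is therefore natural to allow several interior points. For constraints $\sum_jx_j^p\le1$ with a large fixed even $p$, hardness persists for $n^{1-\eta}$ points (Theorem 3), whereas $n$ points can be chosen well using randomization and an NP oracle (Theorem 4). All bounds are worst-case and asymptotic, and the constants in the exponents are very small.

The combinatorial tools are borrowed. Encoding witnesses by list-decodable codes goes back to [11]. The use of dispersers to create gaps for $\Sigma_2^p$-hard covering problems is due to Umans [18] and was sharpened in [16]. Theorem 4 uses standard techniques from learning theory [2, 3]. The new part is the geometric analysis of the line search in Lemmas 2–5.

The setting is described in Sect. 2, together with an example where ECP is exponentially faster than ESH for every interior point. One interior point is treated in Sect. 3 and several in Sect. 4. Sections 5 and 6 contain open questions and conclusions.

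## 2 The interior point problem

The problems considered have the form

$$\min\{c^T(x,\xi)\mid (x,\xi)\in L\cap Y,\ g(x)\le0\},\tag{P-MINLP}$$

where $L$ is a bounded rational polyhedron and $Y$ restricts all variables to integer values. Only $x\in\mathbb Z^n$ appears nonlinearly, and $g$ is a convex polynomial with integer coefficients. Let $C=\{x\in\mathbb R^n\mid g(x)\le0\}$. The problem is assumed feasible, and all termination tolerances are less than one.

An *interior point* is a point $z\in\mathbb R^n$ with $g(z)<0$. A *trial point* is the $x$-part of a point in $L\cap Y$ with $g(x)>0$. The line search from $z$ to $x$ finds the unique $s\in(0,1)$ such that $b=(1-s)z+sx$ satisfies $g(b)=0$. It generates the supporting hyperplane

$$\nabla g(b)^T(x'-b)\le0.\tag{1}$$

The ESH algorithm begins with an LP step, where the same procedure is applied without integer restrictions. After that, each *iteration* solves the MILP relaxation. The algorithm stops if the solution satisfies $g\le0$, and otherwise adds (1). Upper bounds on the number of iterations will hold whichever optimal MILP solutions are returned.

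### 2.1 Counting line searches

A *candidate* is the $x$-part of a point in $L\cap Y$ whose objective value is below the optimal value of (P-MINLP). All candidates must be cut off before optimality is proven.

For a set $Z$ of interior points, let $\nu(Z)$ be the least number of line searches, from points of $Z$ to trial points, whose hyperplanes cut off all candidates. We write $\nu(z)$ for $\nu(\{z\})$. If the LP step adds no hyperplanes, every run using $Z$ needs at least $\nu(Z)$ line searches to prove optimality. This includes runs with the solution pools and nonoptimal MILP solutions of [10, Sect. 3].

Products and powers of vectors are taken componentwise, and $\langle w\rangle$ denotes the mean of the components of $w$. For a uniformly random sign vector $\omega$ and $\lambda>0$, Hoeffding's inequality states that

$$\Pr(a^T\omega>\lambda)\le\exp\bigl(-\lambda^2/(2\|a\|_2^2)\bigr).\tag{2}$$

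The hardness proofs start from sentences

$$\exists a\in\{0,1\}^m\ \ \forall w:\ \neg\varphi(a,w),\tag{3}$$

where $\varphi$ is a Boolean formula. Deciding (3) is $\Sigma_2^p$-complete [15]. A string $a$ is called *refuted* if $\varphi(a,w)$ holds for some $w$. Dummy variables can be added to make $m$ large.

An algorithm with an NP oracle can solve MILP problems, as well as (P-MINLP) for $g$ of fixed degree, in polynomial time. If such an algorithm decides (3) in polynomial time, then $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$ and the polynomial hierarchy collapses.

### 2.2 Problems with prescribed candidates

**Lemma 1** *Let $g(0)<0$, let $R$ be an integer with $C\subseteq[-R,R]^n$, and let $V$ be a set of integer points in $[-R,R]^n\setminus C$. Suppose a Boolean circuit is given that accepts the encoding of $x$, together with some auxiliary input, exactly when $x\in V$. Then a problem $P(V)$ of the form (P-MINLP) can be constructed in polynomial time such that*

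1. *both the set of trial points and the set of candidates equal $V$,*
2. *all optimal solutions of $P(V)$, of its integer relaxation and of the first LP have $x=0$,*
3. *every point of $C$ is the $x$-part of a point in $L$.*

*Proof* Represent the inputs and gates by binary variables and the usual linear inequalities. Let $\tilde x$ be the vector for which the inputs are the binary digits of the numbers $\tilde x_j+R$, and let $o$ be the output. Add binary variables $\beta_0,\beta_1,\beta_2$ and the constraints

$$\beta_0\le o,\qquad|\tilde x_j|\le R\beta_0,\qquad|x_j-\tilde x_j|\le2R\beta_2,\qquad\beta_0+2\beta_1+2\beta_2\le1.$$

The objective is to minimize $-\beta_0-4\beta_1$.

Integer solutions have $\beta_1=\beta_2=0$. Those with $\beta_0=0$ have $x=0$ and value $0$. Those with $\beta_0=1$ have value $-1$, and their $x$-parts form $V$. Without integer restrictions the optimal value is $-2$, which forces $\beta_0=\beta_2=0$ and hence $x=0$. Finally, $\beta_2=1/2$ allows every $x\in[-R,R]^n$. □

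Thus the LP step adds no hyperplanes for $P(V)$, and it makes no difference whether interior points are required to satisfy the linear constraints.

### 2.3 Example 1

A good interior point need not exist, even when ECP is fast. Let $x=(y,t)\in\mathbb Z^N\times\mathbb Z$ and $V=\{\pm1\}^{N+1}$. For an even $d\ge4$ and $\rho>1$ with $\rho^2$ rational, consider $P(V)$ with the constraint

$$\rho^2\langle y^2\rangle+4\rho^2t^d-1\le0,$$

scaled to have integer coefficients. The ECP linearization at a candidate $(y,t)$, evaluated at a candidate $(y',t)$, equals

$$5\rho^2-1+2\rho^2(\langle yy'\rangle-1)\ge\rho^2-1>0.$$

Hence ECP terminates within three iterations.

Now let $z=(z_y,z_t)$ be any interior point, where $z_t\le0$ can be assumed by symmetry. In a line search, $sy=b_y-(1-s)z_y$, and both $\langle b_y^2\rangle$ and $\langle z_y^2\rangle$ are at most $\rho^{-2}$. The triangle inequality gives $s\le(2-s)/\rho$, so $b_t\le s\le2/(1+\rho)$. The hyperplane is

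$$\rho^2\langle b_yy'\rangle+2d\rho^2b_t^{d-1}t'\le\rho^2\langle b_y^2\rangle+2d\rho^2b_t^d,$$

and its right-hand side is at least one. Put $w=\rho b_y$, so that $\langle w^2\rangle\le1$. A candidate $(y',1)$ is cut off only if

$$\langle wy'\rangle>\kappa:=\frac1\rho-2d\rho\Bigl(\frac2{1+\rho}\Bigr)^{d-1}.\tag{4}$$

For $d=4$ and $\rho=128$ we have $\kappa>1/256$, and (2) gives $\nu(z)\ge\exp(N/2^{17})$.

For $\rho^2=1+1/N$ and $d$ sufficiently large depending on $N$, we have $\kappa>\sqrt{1-1/N}$. The midpoint of two distinct sign vectors has mean square at most $1-1/N$. By the Cauchy–Schwarz inequality at most one $y'$ then satisfies (4), so $\nu(z)\ge2^N$ for every interior point.

## 3 One interior point and a quartic constraint

In this section $N$ is divisible by four, $n=2N$, and $x=(u,y)$ with $u,y\in\mathbb Z^N$. The constraint is

$$\sum_{j=1}^nx_j^4\le\frac n2,\qquad\text{i.e.,}\qquad\langle u^4\rangle+\langle y^4\rangle\le1.\tag{5}$$

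At a boundary point $b=(b_u,b_y)$, the hyperplane (1) becomes

$$\langle b_u^3u'\rangle+\langle b_y^3y'\rangle\le1.\tag{6}$$

### 3.1 The candidates

Fix the constants

$$q=1000,\qquad T=q^7,\qquad\rho=q^{10},\qquad c_0=2^{-10}\rho^{-4}.$$

No attempt has been made to optimize them. A *pattern* is a vector $\chi\in\{0,1\}^N$ with $\langle\chi\rangle\ge3/4$. For a family $\mathcal A$ of patterns, define

$$V(\mathcal A)=\{(\tau T\chi,\rho\omega)\mid\tau\in\{\pm1\},\ \chi\in\mathcal A,\ \omega\in\{\pm1\}^N\}.$$

A vector $v\in\{\pm1\}^N$ is said to *fit* $\chi$ if $|\langle v\chi\rangle|\le1/T$.

The large block $\rho\omega$ stops each line search while $b_u$ is still close to $z_u$. The value of (6) at a candidate is then governed by the gradient and the curvature of $g$ at $z$. The curvature helps for both signs $\tau$, but the gradient is harmful for one of them unless it is almost orthogonal to the patterns. The next two lemmas make this precise.

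### 3.2 Good and bad interior points

**Lemma 2** *If $v$ fits every pattern in $\mathcal A$, then ESH with the interior point $z=((1-q^{-12})v,0)$ solves $P(V(\mathcal A))$ within three iterations.*

*Proof* Consider the line search to $(\tau T\chi,\rho\omega)$. Write $s=\kappa q^{-13}$ and put

$$\mu=(1-s)(1-q^{-12}),\qquad t=sT=\kappa q^{-6},\qquad\theta=s\rho=\kappa q^{-3}.$$

The corresponding point on the segment is $(\mu v+\tau t\chi,\theta\omega)$. At this point $\langle u^4\rangle+\langle y^4\rangle$ equals

$$G=\mu^4+4\tau\mu^3t\langle v\chi\rangle+6\mu^2t^2\langle\chi\rangle+4\tau\mu t^3\langle v\chi\rangle+t^4\langle\chi\rangle+\theta^4.$$

Let $0\le\kappa\le1$. Then $|\mu^4-1+4q^{-12}|\le4q^{-13}$, and the second term has absolute value at most $4q^{-13}$. Dropping the fourth and fifth terms and replacing $\mu^2$ by one in the third changes $G$ by less than $q^{-13}$. Therefore

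$$\bigl|q^{12}(G-1)-(6\kappa^2\langle\chi\rangle+\kappa^4-4)\bigr|\le9/q.$$

Since $3/4\le\langle\chi\rangle\le1$, we have $G<1$ at $\kappa=1/2$ and $G>1$ at $\kappa=1$. The boundary point thus has $1/2\le\kappa\le1$.

Let $(\tau T\chi',\rho\omega')$ be any candidate with the same sign $\tau$. At this candidate, the left-hand side of (6) is

$$\tau T\mu^3\langle v\chi'\rangle+3T\mu^2t\langle\chi\chi'\rangle+3\tau T\mu t^2\langle v\chi\chi'\rangle+Tt^3\langle\chi\chi'\rangle+\rho\theta^3\langle\omega\omega'\rangle.$$

The first and third terms are each at least $-1$, and the fourth is nonnegative. Since $\langle\chi\chi'\rangle\ge1/2$, the second is at least $1.4\kappa q$. The last is at least $-\kappa^3q\ge-\kappa q$. The sum is at least $0.4\kappa q-2>1$.

Each hyperplane therefore cuts off all candidates with the sign of its trial point. After at most two iterations no candidate remains. □

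**Lemma 3** *Every interior point $z$ determines a pattern $\chi(z)$, independent of $\mathcal A$, such that*

$$\chi(z)\in\mathcal A\quad\Longrightarrow\quad\nu(z)\ge e^{c_0n}\ \text{ for }P(V(\mathcal A)).$$

*For rational $z$ the pattern is computable in polynomial time. For $z\in q^{-3}C$ it is the all-ones pattern.*

*Proof* Write $z=(z_u,z_y)$ and choose $\tau\in\{\pm1\}$ with $\tau\langle z_u^3\rangle\le0$. We first find a pattern $\chi=\chi(z)$ satisfying

$$\tau\langle z_u^3\chi\rangle+\tfrac18\langle|z_u|^3\rangle\le\frac1{8T}.\tag{7}$$

If $\langle|z_u|^3\rangle\le1/T$, which holds on $q^{-3}C$, take the all-ones pattern. Otherwise let $\chi$ be zero at the $N/4$ largest positive components of $\tau z_u^3$, or at all positive components if there are fewer. Let $A_+\le A_-$ be the sums of the absolute values of the positive and negative components. At least a quarter of $A_+$ is removed, so $N$ times the left-hand side of (7) is at most

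$$\tfrac34A_+-A_-+\tfrac18(A_++A_-)\le0.$$

Now consider a line search from $z$ to any trial point. Both $\langle z_y^4\rangle$ and $\langle b_y^4\rangle$ are at most one, so the triangle inequality gives $s\rho\le2$. Each component of $b_u$ thus differs from the corresponding component of $(1-s)z_u$ by at most $t=sT\le2q^{-3}$.

For real $w$ and $|h|\le t$,

$$\tau(w+h)^3\le\tau w^3+(|w|+t)^3-|w|^3\le\tau w^3+\tfrac18|w|^3+(26t)^3.$$

The last inequality is immediate if $|w|\le25t$, and otherwise follows from $(26/25)^3<9/8$. Together with (7), this gives

$$\tau T\langle b_u^3\chi\rangle\le\tfrac18+52^3q^{-2}<\tfrac12.$$

Hence (6) cuts off $(\tau T\chi,\rho\omega)$ only if $\rho\langle b_y^3\omega\rangle>1/2$.

The components of $b_y$ exceeding $4\rho$ in absolute value contribute at most $\langle b_y^4\rangle/4\le1/4$ to $\rho\langle b_y^3\omega\rangle$. For the remaining components, the squares of the coefficients $\rho(b_y)_j^3/N$ sum to at most $16\rho^4/N$. By (2), the fraction of vectors $\omega$ that are cut off is at most

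$$\exp\bigl(-N/(512\rho^4)\bigr)=e^{-c_0n}.$$

If $\chi\in\mathcal A$, every $\omega$ gives a candidate, so at least $e^{c_0n}$ line searches are required. □

**Remark 1** The two hyperplanes $\pm\langle u\rangle\le1$ support $C$ and cut off $V(\mathcal A)$ for every $\mathcal A$. A relaxation that proves optimality is therefore known in advance for all problems in this section.

### 3.3 Example 2

For $w\in\{\pm1\}^{N/2}$, let $\mathcal A_w$ consist of all patterns that $(w,-w)$ fits, and let $P_w=P(V(\mathcal A_w))$. By Lemma 2, some interior point solves $P_w$ within three iterations. The all-ones pattern belongs to $\mathcal A_w$, so the origin and all points of $q^{-3}C$ require $e^{c_0n}$ line searches. Neither centrality nor closeness to the optimal solution helps.

One could instead try to tune the interior point by experiment. Consider a *tuning rule* that knows the constraint (5) but accesses the rest of the problem through *solver calls*. In a call, the rule submits an ordered list of integer points of any length. It receives the first candidate on the list, or is told that there is none. A call can thus optimize any function of $x$ over the candidates under any additional constraints on $x$. In particular, it can perform an iteration of a trial run of ESH. No limit is placed on other computations.

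**Theorem 1** *Let a possibly randomized tuning rule make at most $k$ solver calls and return an interior point $z$. Then there is a $w$ such that, on $P_w$,*

$$\Pr\bigl(\nu(z)<e^{c_0n}\bigr)\le2(k+1)e^{-c_0n}.$$

*Proof* Choose $w$ uniformly at random. By (2), a fixed pattern lies outside $\mathcal A_w$ with probability at most $2e^{-N/T^2}\le2e^{-c_0n}$.

Fix the random bits of the rule, and answer its calls as if all patterns were allowed. The answers contain at most $k$ patterns, and the output determines one more, $\chi(z)$. If all of these belong to $\mathcal A_w$, the rule receives the same answers on $P_w$ and returns the same point. Lemma 3 then gives $\nu(z)\ge e^{c_0n}$. A union bound and averaging over the random bits complete the proof. □

### 3.4 Proof of hardness

A rule that reads the constraints of $P_w$ could recover $w$. To rule this out, the good point is encoded as a solution of (3). The following result on list decoding [6] is used.

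*For every fixed $\varepsilon>0$ there are polynomial-time computable maps $E:\{0,1\}^m\to\{\pm1\}^{N_0}$, with $N_0\ge m$, and a polynomial-time algorithm that lists, for any $\sigma\in\{\pm1\}^{N_0}$, all $a$ with $\langle E(a)\sigma\rangle\ge\varepsilon$.*

**Theorem 2** *A sentence (3) can be transformed in polynomial time into a problem (P-MINLP) with the constraint (5), the optimal solution $x=0$ and $n\ge m$, such that*

1. *if the sentence is true, some rational interior point gives termination within three iterations,*
2. *if the sentence is false, $\nu(z)\ge e^{c_0n}$ for every interior point $z$.*

*Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle returns a rational interior point with $\nu(z)<e^{c_0n}$ on all sufficiently large problems of the first kind.*

*Proof* Take $\varepsilon=2/T$, $N=4N_0$ and

$$v(a)=(E(a),E(a),-E(a),-E(a)).$$

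Suppose $v(a)$ does not fit $\chi$. Since $\langle v(a)\rangle=0$, the sign vector $2\chi-1$ has correlation greater than $\varepsilon$ in absolute value with $v(a)$. One of its four blocks $\sigma$ then satisfies $|\langle E(a)\sigma\rangle|>\varepsilon$. Eight calls to the decoder therefore give, in polynomial time, the set

$$\Lambda(\chi)=\{a\mid v(a)\text{ does not fit }\chi\}.$$

Let $\mathcal A$ consist of the patterns $\chi$ for which every $a\in\Lambda(\chi)$ is refuted. Membership is certified by one assignment $w$ for each listed $a$, so it is an NP property. A circuit for $V(\mathcal A)$ can hence be built in polynomial time, and Lemma 1 with $R=\rho+N$ gives the problem.

If the sentence is true, some $a$ is not refuted. Then $v(a)$ fits every pattern in $\mathcal A$, and Lemma 2 applies. If the sentence is false, $\mathcal A$ contains all patterns, and Lemma 3 applies to every $z$.

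Finally, suppose an algorithm as in the last statement exists. Run it within its time bound, and answer "true" exactly when it returns an interior point $z$ with $\chi(z)\notin\mathcal A$. This takes one further oracle call. For a true sentence the answer is "true" by Lemma 3. For a false sentence no pattern lies outside $\mathcal A$. Thus (3) is decided in $\mathrm P^{\mathrm{NP}}$. □

## 4 Several interior points

The problems in Sect. 3 are solved quickly with two interior points, placed close to the points where the hyperplanes of Remark 1 touch $C$. It is now shown that for larger exponents almost $n$ points may be needed before the selection becomes tractable. The bounds also cover runs where the interior point is updated, with $Z$ the set of all points used.

Fix an even $p\ge6$ and an integer $r\ge3$. The constraint is

$$\sum_{j=1}^nx_j^p\le1,\tag{8}$$

and the hyperplane at $b$ is $\ell(x'):=\sum_jb_j^{p-1}x'_j\le1$. For an integer $D\ge2p+2$, the parameters are now

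$$N=D^r,\qquad n=2N,\qquad K=N/D,\qquad Q=\lceil N^{1/(p-2)}\rceil,\qquad T=8pD^2Q.$$

Let $\mathcal S$ be a family of subsets of $\{1,\dots,N\}$, each of size at most $K$, and define

$$V(\mathcal S)=\bigl\{T(\sigma,\sigma)\mid\sigma\in\{0,\pm1\}^N,\ \{i\mid\sigma_i=0\}\in\mathcal S\bigr\}.$$

### 4.1 Good and bad interior points

**Lemma 4** *If a set $H\subseteq\{1,\dots,N\}$ of size $D$ is contained in no member of $\mathcal S$, then ESH solves $P(V(\mathcal S))$ within $2D+1$ iterations from some rational interior point of polynomial encoding length.*

*Proof* Put $\delta=1/(DQ^2)$, so that $(p+1)\delta\le1/2$. Choose a rational $\alpha\in(0,1)$ with $O(\log N)$ bits such that

$$1-\delta\le2D\alpha^p\le1-\delta/2.$$

Let $z=\alpha(\mathbf 1_H,-\mathbf 1_H)$, where $\mathbf 1_H$ is the indicator vector of $H$. Consider the line search to $x=T(\sigma,\sigma)$, and write $\mu=(1-s)\alpha$ and $t=sT$. By assumption, $\sigma_i\ne0$ for some $i\in H$.

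At the point of the segment where $t=\mu/Q$, we have $s\le1/(QT)\le\delta$. The left-hand side of (8) is there at least

$$\mu^p\Bigl(2D+\frac{p(p-1)}{Q^2}\Bigr)\ge(1-\delta)^{p+1}\Bigl(1+\frac{p(p-1)}2\delta\Bigr)\ge\bigl(1-(p+1)\delta\bigr)\bigl(1+2(p+1)\delta\bigr)\ge1.$$

Since $t/\mu$ increases with $s$, the boundary point satisfies $t\le\mu/Q$ and $s\le1/(QT)$.

At the boundary point, let $W=(\mu+t)^{p-1}-(\mu-t)^{p-1}$. The binomial theorem gives $W\ge2(p-1)\mu^{p-2}t$. For a candidate $x'=T(\sigma',\sigma')$,

$$\ell(x')=TW\sum_{i\in H}\sigma_i\sigma_i'+2Tt^{p-1}\sum_{i\notin H}\sigma_i\sigma'_i.\tag{9}$$

As $Nt^{p-2}\le\mu^{p-2}$, the last term has absolute value at most $TW/2$.

Hölder's inequality gives $\ell(z)\le\|z\|_p\le1-\delta/(2p)$. From $1=\ell(b)=(1-s)\ell(z)+s\ell(x)$ it follows that

$$\ell(x)\ge\frac{\delta}{2ps}\ge\frac{\delta QT}{2p}=4D.$$

On the other hand, (9) gives $\ell(x)\le TW(D+1/2)$, so $TW>2$. By (9), every candidate with $\sum_{i\in H}\sigma_i\sigma_i'\ge1$ is then cut off.

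The vectors $\sigma$ of the trial points in a run, restricted to $H$, are therefore nonzero and have pairwise nonpositive inner products. There are at most $2D$ such vectors in $\mathbb R^D$ [13]. □

**Lemma 5** *Every set $Z$ of $k$ interior points determines a set $S(Z)$ of size at most $K$, computable in polynomial time for rational $Z$, such that*

$$S(Z)\in\mathcal S\quad\Longrightarrow\quad\ln\nu(Z)\ge\frac{K^{1-2/p}}{3^pT^2k}\ \text{ for }P(V(\mathcal S)).$$

*Proof* Let $S=S(Z)$ contain the indices $i$ for which $z_i^p>k/K$ or $z_{N+i}^p>k/K$ for some $z\in Z$. Each point contributes fewer than $K/k$ indices, so $|S|\le K$.

Consider a line search from $z\in Z$ to a trial point $x$. Since $K\le N/2$, we have $\|x\|_p\ge TN^{1/p}$. Also $s\|x\|_p\le\|b\|_p+\|z\|_p\le2$, so $sT\le2N^{-1/p}$. For $i\notin S$, both $|b_i|$ and $|b_{N+i}|$ are thus at most $3(k/K)^{1/p}$. As $\sum_jb_j^p=1$,

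$$\sum_{i\notin S}T^2\bigl(b_i^{p-1}+b_{N+i}^{p-1}\bigr)^2\le2\cdot3^{p-2}T^2(k/K)^{1-2/p}.$$

Choose $\sigma'$ to be zero on $S$ and a uniformly random sign vector elsewhere. If $S\in\mathcal S$, then $T(\sigma',\sigma')$ is a candidate. By (2), it is cut off with probability at most $\exp(-K^{1-2/p}/(3^pT^2k))$. □

### 4.2 Proof of hardness

The next lemma is a variant of the gap constructions in [16, 18]. It is derived here from the following result of Guruswami, Umans and Vadhan [7].

*For fixed $\zeta>0$ and integers $2\le K'\le M$, there is a bipartite graph with $M$ left vertices of degree $\Delta=O((\log M)^{2+2/\zeta})$ and at most $\Delta^2(K')^{1+\zeta}$ right vertices, in which any $K'$ left vertices have at least $\Delta K'/2$ neighbors. Neighbors are computable in time polynomial in $\log M$.*

**Lemma 6** *Let $m$ be sufficiently large and $D=m^{20r}$. A sentence (3) determines a family $\mathcal S$, membership in which is an NP property of the sentence and the set, such that the following holds. If the sentence is true, some set of size $D$ is contained in no member of $\mathcal S$. If it is false, $\mathcal S$ contains all sets of size at most $K$.*

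*Proof* Take $M=2^{m+1}$, $K'=4K$ and $\zeta=1/(2r)$. Then $\Delta=O(m^{4r+2})$. For large $m$ we have $K'\le M$ and $m\Delta\le D$, and the number of right vertices is at most $16\Delta^2D^{r-1/2}\le N$.

Identify the binary strings of length at most $m$ with distinct left vertices. For $a\in\{0,1\}^m$, let $H(a)$ be the union of the neighborhoods of its nonempty prefixes. Then $|H(a)|\le D$.

A set $S$ of size at most $K$ contains the neighborhoods of fewer than $4K$ left vertices. The set $\Lambda(S)=\{a\mid H(a)\subseteq S\}$ can therefore be computed in polynomial time: extend prefixes one bit at a time, and discard those whose neighborhood is not in $S$.

Let $\mathcal S$ consist of the sets $S$ of size at most $K$ for which every $a\in\Lambda(S)$ is refuted. This is an NP property, and it holds for all such $S$ if the sentence is false. If $a$ is not refuted, no member of $\mathcal S$ contains $H(a)$, and $H(a)$ can be enlarged to size $D$. □

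The results of this section are summarized in the next theorem, where

$$\gamma_p=1-\frac2p-\frac2{p-2}.$$

**Theorem 3** *Fix an even $p\ge6$, $\eta>0$ and $0<\gamma<\gamma_p$. A sentence (3) can be transformed in polynomial time into a problem (P-MINLP) with the constraint (8), the optimal solution $x=0$, $n\ge m$ and variable ranges polynomial in $n$, such that*

1. *if the sentence is true, one rational interior point gives termination within $n^\eta$ iterations,*
2. *if the sentence is false, $\nu(Z)\ge\exp(n^\gamma/|Z|)$ for every finite nonempty set $Z$ of interior points.*

*Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle returns a set $Z$ of rational interior points with $\nu(Z)<\exp(n^\gamma/|Z|)$ on all sufficiently large problems of the first kind.*

*Proof* Choose $r\ge3$ with $1/r<\eta$ and $5/r<\gamma_p-\gamma$. Apply Lemma 1, with $R=T$, to $V(\mathcal S)$ for the family of Lemma 6. Since $K=N^{1-1/r}$ and $T\le16pN^{2/r+1/(p-2)}$,

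$$\frac{K^{1-2/p}}{3^pT^2}=\Omega\bigl(N^{\gamma_p-5/r}\bigr).$$

For large $m$ this is at least $n^\gamma$, and $2D+1\le n^\eta$. The two cases now follow from Lemmas 4–6. An algorithm as in the last statement would decide (3) by testing whether $S(Z)\notin\mathcal S$, exactly as in Theorem 2. □

Here $\gamma_6=1/6$, and $\gamma_p\to1$ as $p\to\infty$. For any $\eta\in(0,1)$ and a sufficiently large fixed $p$, the theorem thus gives the bound $\exp(n^{\eta/2})$ for sets of $n^{1-\eta}$ interior points.

### 4.3 The limit of the hardness result

Theorem 3 cannot be extended to $n$ interior points. The procedure below selects both the interior points and the trial points, which can be regarded as a solution pool.

**Theorem 4** *Fix the degree of $g$. There is a randomized algorithm with an NP oracle that, given (P-MINLP) with $|x_j|\le R$ and integers $k$ and $B$, runs in time polynomial in the input size, $R$, $k$ and $B$, and has the following property. If $\nu(z)\le k$ for some rational interior point of encoding length at most $B$, then with probability at least $2/3$ it returns at most $n$ interior points and at most $nk$ line searches from them that cut off all candidates.*

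*Proof* First compute the optimal value using the oracle. A *plan* consists of an interior point of encoding length at most $B$ and at most $k$ trial points. There are at most $2^{B'}$ plans, with $B'$ polynomially bounded. Whether a plan cuts off a given integer point depends on the signs of univariate polynomials at the line search roots. These signs can be determined in polynomial time by Sturm sequences.

Let $U$ be the set of candidates not cut off by the plans selected so far. Membership in $U$ is an NP property, and the algorithm stops if $U$ is empty. Otherwise points are drawn from $U$ by hashing [19]. Encode $x$ by $h$ bits, choose $j$ uniformly from $\{1,\dots,h+1\}$, and choose a random affine map $\mathbb F_2^h\to\mathbb F_2^j$. Use the oracle to find a point of $U$ mapped to zero, if there is one.

For one value of $j$ we have $2|U|\le2^j<4|U|$. For this value, pairwise independence shows that a given $x\in U$ is the only point mapped to zero with probability at least $2^{-j}(1-2^{-j}|U|)\ge1/(8|U|)$. Each draw thus returns a given $x\in U$ with probability at least $1/(8(h+1)|U|)$.

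Put $\varepsilon=1/(2R+2)$ and make $\lceil8(h+1)(B'+3n)/\varepsilon\rceil$ independent draws. Use the oracle to select a plan cutting off all drawn points; one exists by assumption. The probability that some plan cuts off all drawn points but leaves more than $\varepsilon|U|$ points of $U$ is at most

$$2^{B'}e^{-B'-3n}\le\frac1{3n}.$$

With probability at least $2/3$, at most $(2R+1)^n\varepsilon^n<1$ candidates remain after $n$ rounds. □

## 5 Future work

The proofs use the fact that the curvature of $x^p$ varies with $x$, and they do not apply to a single ellipsoidal constraint. Whether a good interior point can be found efficiently with an NP oracle in that case is left open. For fixed $p$, there is also a gap between the exponent $\gamma_p$ in Theorem 3 and the exponent one in Theorem 4.

The instances are artificial, and bound tightening on the nonlinear constraint would solve them. The results limit what can be achieved by choosing interior points, and say nothing about typical instances or complete solvers. It would be useful to identify problem classes where a simple choice is provably good.

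## 6 Conclusions

The choice of interior point can reduce the number of ESH iterations from exponential to three, already for the constraint $\sum_jx_j^4\le n/2$. Unless the polynomial hierarchy collapses, no polynomial-time rule realizes this gain in general, even if it knows the optimal solution and has an MINLP solver at its disposal. There are also problems with one quartic constraint where every fixed interior point is exponentially worse than ECP. For integer variables of polynomial range and constraints of arbitrary fixed degree, the number of interior points needed to compete efficiently with the best single one, given randomization and an NP oracle, is $n$ up to a factor $n^{\eta}$ for every $\eta>0$, unless the hierarchy collapses.
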